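# ONLY OWN-ROW TARGETS PROPAGATE CALIBRATED UNCERTAINTY IN RECURSIVE FITTED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value ensembles often permute, average, clip, or minimize their members' Bellman targets before fitting them. Recent work shows that random permutation can collapse ensemble spread, but leaves open which rules give valid intervals. We answer this question for tabular Bootstrap-FQE as the sample grows, allowing nonlinear and randomized rules that are monotone and respect common changes of location and scale. Only own-row assignment, in which each member fits its own targets, reports the true sampling variance on every problem. Under a balance condition, no rule exceeds its variance or range coverage on any problem, and every other rule undercovers whenever a noisy state–action pair is reachable at two consecutive times. Unless two groups of members are isolated, no recalibration of the reported values gives both positive worst-case coverage and bounded relative width. We also determine the sharp dependence on the horizon, for which whole-row reassignment is the extremal case.

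## 1 INTRODUCTION

Bootstrapped fitted Q evaluation (Bootstrap-FQE) runs one Bellman recursion per resample and forms a confidence interval from the resulting values (Hao et al., 2021). Many ensemble algorithms let these recursions interact. They train every member on a minimum over critics (An et al., 2021), a minimum over a random subset (Chen et al., 2021), or a mixture of extremes (Fujimoto et al., 2019). Such interaction changes what disagreement among the members measures.

Anonymous (2026) shows that even permuting intact target vectors can collapse spread and observed coverage. The theory in that work compares three rules on a fixed dataset and makes no claim about calibration. It concludes that a procedure must specify its target rule before its validity can be assessed. This leaves open which specifications are valid, and whether an invalid one can be repaired by rescaling its output.

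We show that the loss of coverage is general. Consider any monotone rule that either has no built-in optimism or pessimism, or treats all members alike. On every tabular problem, its ensemble range has asymptotic coverage at most $(M-1)/(M+1)$, the value attained by $M$ own-row members. If one noisy state–action pair can be reached at two consecutive times, equality on that single problem forces own-row assignment.

Recalibration cannot repair the loss. Unless the ensemble contains two isolated groups, there are two problems whose true standard errors differ by any prescribed factor while the reported disagreements have almost the same distribution. This holds at every discount and for arbitrarily weak interaction.

We make three contributions.

1. We prove that own-row assignment maximizes variance and range coverage among balanced rules on every tabular problem, and we identify the equality cases (Theorem 3.2).
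2. We characterize the balanced rules that can be recalibrated. Among all symmetric rules, balanced or not, own-row assignment is the only one (Theorem 3.3 and Corollary 3.4).
3. We derive the exact variance reported by each symmetric balanced rule on a large uniformly mixing problem, together with a sharp bound in terms of one coefficient (Theorem 3.5).

## 2 Related Work

**Target construction.** Osband et al. (2016) train each bootstrap head against its own target network. Ghasemipour et al. (2022) compare independent and shared pessimistic targets in wide networks. The closest work is Anonymous (2026), from which we take the target-matrix viewpoint and the terms own-row, whole-row, and coordinatewise. That paper computes the whole-row variance ratio $(1-\gamma)/(1+\gamma)$ in a one-state model. Our results range over a class of rules and concern coverage under repeated sampling.

**Off-policy inference and uncertainty recursions.** Hao et al. (2021) prove bootstrap consistency when each replicate is fitted separately. Su et al. (2026) and Wang et al. (2026) study model-based bootstraps. Uncertainty Bellman equations bound or compute posterior variances under acyclicity assumptions (O'Donoghue et al., 2018; Luis et al., 2023), and Benyamine et al. (2026) study dynamic programming under model uncertainty. These works address different questions from the validity of interacting members.

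**Aggregation.** Monotone maps that commute with common shifts are nonexpansive (Crandall & Tartar, 1980). Our equality case resembles the dictatorship theorems of social choice (Kalai, 2002), and isolated groups play their usual role from consensus dynamics (DeGroot, 1974). To handle nonlinear rules we use dithering, in which added noise linearizes an averaged response (Zames & Shneydor, 1976). Here the sampling noise of the MDP supplies the dither.

## 3 Calibration of Target Rules in Recursive Fitting

We define the class of rules, identify its large-sample limit, and state the three main results. Appendix A contains all proofs.

### 3.1 Target rules and their large-sample limit

A *problem* consists of a finite MDP with bounded rewards and discount $\gamma\in(0,1)$, a policy $\pi$, a known initial distribution $\nu$, and a sampling distribution $\mu$ with full support on state–action pairs $x$. Terminal states have value zero. The data are $n$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$.

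Each of $M\ge2$ members draws one multinomial bootstrap resample and keeps it. Write $(\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a)$. At each update, transition $i$ has the target column

$$X_i=\big(r_i+\gamma(\pi Q^b)(s_i')\big)_{b=1}^M.$$

Call $\varphi:\mathbb R^M\to\mathbb R^M$ an *averaging map* if it is coordinatewise nondecreasing and $\varphi(ay+c\mathbf 1)=a\varphi(y)+c\mathbf 1$ for all $a\ge0$ and $c\in\mathbb R$. These properties imply

$$\min_c(y_c-z_c)\le\varphi_b(y)-\varphi_b(z)\le\max_c(y_c-z_c).\tag{1}$$

A *target rule* is a measurable family of averaging maps $\varphi(\cdot\,;\omega,\zeta)$. Update $t$ replaces $X_i$ by $\varphi(X_i;\omega_t,\zeta_{t,i})$. The shared seeds $\omega_t$ are i.i.d., as are the private seeds $\zeta_{t,i}$. The two families are independent of each other, the data, and the resamples. Member $b$ then fits the $b$th entries by exact tabular regression with its own bootstrap weights.

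Own-row assignment is the identity map. Whole-row and coordinatewise reassignment are uniform permutations drawn from the shared and private seeds, respectively. A *shared-target* rule gives every member the same target. Means, minima, quantiles, and their mixtures and compositions are all averaging maps.

Members start at zero and run $T_n$ updates, where $\sqrt n\gamma^{T_n}\to0$. They report $\widehat J_b=\sum_s\nu(s)(\pi Q^b)(s)$ as estimates of the policy value $J$. Let $\delta=r+\gamma V^\pi(s')-Q^\pi(x)$, and define

$$v(x)=\frac{\mathbb E[\delta^2\mid x]}{\mu(x)},\qquad d(x)=\sum_{k\ge0}\gamma^k\Pr{}_{\nu,\pi}(x_k=x),\qquad\sigma^2=\sum_xd(x)^2v(x).$$

Then $\sigma^2$ is the asymptotic variance of FQE. We consider only problems with $\sigma>0$.

Private seeds average out, leaving the random averaging map $f=\mathbb E_\zeta\varphi(\cdot\,;\omega,\zeta)$. Take i.i.d. copies $f_1,f_2,\dots$ and independent vectors $\xi(x)\sim N(0,v(x)I_M)$. By (1) and contraction, the recursion

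$$U_j(x)=\xi(x)+\gamma\sum_sP(s\mid x)\,f_{j+1}\big((\pi U_{j+1})(s)\big),\qquad j\ge0,\tag{2}$$

has a unique bounded solution. The index $j$ counts backward from the last update. Put $F=\sum_s\nu(s)(\pi U_0)(s)\in\mathbb R^M$.

**Proposition 3.1 (Large-sample law).** *For every target rule and every problem,*

$$\sqrt n(\widehat J-J\mathbf 1)\Rightarrow W\mathbf 1+F,$$

*where $W\sim N(0,\sigma^2)$ is independent of $F$.* See Appendix A.1.

Let $C=I-\mathbf 1\mathbf 1^\top/M$, so that $CF$ holds the deviations from the ensemble mean. The *variance ratio* and the limiting *range coverage* are

$$\rho=\frac{\mathbb E\|CF\|_2^2}{(M-1)\sigma^2},\qquad\operatorname{cov}=\Pr\big(\min_bF_b\le-W\le\max_bF_b\big).$$

Under own-row assignment, $-W,F_1,\dots,F_M$ are i.i.d. Hence $\rho=1$ and $\operatorname{cov}=(M-1)/(M+1)$.

We use three properties of a rule.

- It is *symmetric* if relabeling the members preserves the law of $f$.
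- It is *balanced* if $f$ is almost surely odd, or almost surely commutes with every permutation of the members. Value-independent reassignments are odd. The shared minimum commutes with permutations.
- Member $b$ *reads* member $c$ if, with positive probability, the $b$th output of $f$ depends on its $c$th input. A nonempty group is *isolated* if it reads only its own members. The rule is *connected* if no two disjoint groups are isolated.

### 3.2 Own-row assignment maximizes coverage

**Theorem 3.2 (Domination and rigidity).** *For every balanced rule and every problem,*

$$\rho\le1,\qquad\operatorname{cov}\le\frac{M-1}{M+1}.$$

*Equality in either bound holds if and only if $F=\sum_xd(x)\Pi_x\xi(x)$ almost surely, for permutation matrices $\Pi_x$ that depend only on the shared seeds.*

*Suppose that some $x$ with $v(x)>0$ has $\Pr(x_k=x)>0$ and $\Pr(x_{k+1}=x)>0$ for some $k$. Then both inequalities are strict unless the rule is own-row.* See Appendix A.2.

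The two visits need not lie on the same trajectory. The condition holds, for example, whenever the evaluation chain is irreducible and aperiodic.

The proof rests on a conservation property. A rule can redistribute the influence $d(x)$ among the members' resamples, but it cannot change the total or make any share negative. Each output is therefore at least as concentrated as the true error, and the outputs are positively dependent. Both effects reduce coverage.

### 3.3 Connected ensembles cannot be recalibrated

An *interval method* reports $\bar J+[\ell(C\widehat J),u(C\widehat J)]$. Here $\bar J$ is the ensemble mean, and $\ell\le u$ are continuous and positively homogeneous. They may depend on the rule, $M$, and $\gamma$. This includes percentile, normal, and $t$ intervals with any constant inflation.

The limiting width relative to the true standard error is $w(CF)/\sigma$, where $w=u-\ell$. Call the method *informative* if, over all problems with discount $\gamma$, its limiting coverage is bounded away from zero and its relative widths form a tight family.

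**Theorem 3.3 (Recalibration requires isolation).** *Fix $\gamma\in(0,1)$.*

(a) *Let the rule be connected. For all $R,\epsilon>0$, there are two problems, differing only in the reward variance at one state, such that*

$$\sigma_1\ge R\sigma_0,\qquad d_{\rm TV}\big(\mathrm{Law}_1(CF),\mathrm{Law}_0(CF)\big)\le\epsilon.$$

*No interval method is informative. If the rule is also balanced or shared-target, every interval method has worst-case limiting coverage zero.*

(b) *Let the rule be balanced and not connected. For every $\alpha\in(0,1)$ there is a $\kappa$ such that $\bar J\pm\kappa\operatorname{range}(\widehat J)$ is informative, with limiting coverage at least $1-\alpha$ on every problem.*

**Corollary 3.4 (Uniqueness).** *Fix $\gamma\in(0,1)$. A target rule has $\rho=1$ on every problem if and only if it is own-row. A symmetric rule admits an informative interval method if and only if it is own-row.*

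Appendix A.3 proves both statements. Part (a) requires neither symmetry nor balance.

### 3.4 The sharp dependence on the horizon

A one-state example can hide the failure of a nonlinear rule. For $M\ge4$, clip each target to lie between the second smallest and second largest entries of its column. In a one-state loop with $\xi_1<\dots<\xi_M$, the solution of (2) is $U_b=\xi_b/(1-\gamma)$ for $2\le b\le M-1$. All but two members keep their own-row values at every horizon.

With many states, different members are clipped at different states, and the rule acts as an average. The relevant coefficient is its *retention*,

$$\lambda=\frac{\mathbb E\,\langle Cf(g),g\rangle}{M-1},\qquad g\sim N(0,I_M).$$

This is the regression coefficient of received deviations on supplied deviations. It equals one only for own-row assignment. Clipping has $\lambda=1-2/(M-1)$.

Let the *uniform problem* have $S$ states, one action, independent fair $\pm1$ rewards, and uniform transition, initial, and sampling distributions.

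**Theorem 3.5 (Sharp collapse law).** *For every symmetric balanced rule, the variance ratio on the uniform problem converges as $S\to\infty$. With $\lambda_+=\max(\lambda,0)$, its limit satisfies*

$$\rho_\infty\le\frac{1-\gamma}{1+\gamma}\cdot\frac{1+\gamma\lambda_+}{1-\gamma\lambda_+}.\tag{3}$$

*For each $\lambda\in[0,1]$, equality is attained by using own-row assignment with probability $\lambda$ at each update and whole-row reassignment otherwise.* Appendix A.4 gives the proof and the exact limit (7).

Thus the one-state ratio of Anonymous (2026) is the best that any such rule with $\lambda\le0$ can achieve here. Reporting even half the true variance requires $1-\lambda_+\le(1-\gamma)/\gamma$.

## 4 Consequences for Common Rules

Table 1 evaluates the limit. Every shared-target rule has $CU_j(x)=C\xi(x)$ in (2), so the last row also covers unbalanced rules such as a minimum over a randomly chosen subset.

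| Rule | $\rho_\infty$ | SD reduction |
|---|---|---|
| Own-row | $1$ | $1$ |
| Whole-row with probability $1-\lambda$ | right side of (3) | $3.4$ |
| $\lambda\cdot$own $+\,(1-\lambda)\cdot$minimum | $(1-\gamma)^2/(1-\gamma\lambda)^2$ | $10.9$ |
| Whole-row | $(1-\gamma)/(1+\gamma)$ | $14.1$ |
| Coordinatewise, or any shared target | $(1-\gamma)^2$ | $100$ |

Table 1: Exact limits on the uniform problem. The last column is $\rho_\infty^{-1/2}$ at $\gamma=0.99$ and $\lambda=0.9$.

These ratios also bound percentile coverage. For $k\le M/2$, the distance $w$ between the $k$th smallest and $k$th largest outputs satisfies $kw^2/2\le\|CF\|_2^2$. Since $W$ is independent of $F$ and has density at most $1/(\sigma\sqrt{2\pi})$, that interval has limiting coverage at most $\sqrt{(M-1)\rho/(\pi k)}$.

## 5 Discussion and Limitations

**Implications for practice.** Sharing targets may help point estimation or training stability. If disagreement is also meant to measure sampling error, the ensemble needs at least two isolated groups. This can be checked from the target-construction code alone. Tuning an inflation factor cannot replace it, and weak sharing does not become safe merely because it looks harmless over one update.

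**Limitations.** The results are asymptotic in $n$ and concern exact tabular fits to independent transitions. The impossibility results apply to any class of problems containing these, but Theorem 3.2 makes no claim about neural or signed linear fits. The problems constructed for Theorem 3.3 can be large. That theorem concerns intervals built from the $M$ reported values and does not rule out estimating $\sigma$ separately from the data. We do not classify nonmonotone rules, or decide recalibration for rules that are both unbalanced and disconnected.

Two restrictions in Theorem 3.2 cannot simply be dropped. Without balance, sorting each column gives $\rho\to\infty$ when one state leads uniformly to many noisy states. The coverage bound also fails for inner order statistics. Suppose $M\ge4$ is even, both members of each pair fit the first member's targets, and the initial state is noiseless and never revisited. The interval between the second smallest and second largest outputs then has coverage $(M-2)/(M+2)$, slightly above the own-row value $(M-3)/(M+1)$.

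## 6 Conclusion

Among monotone target rules, only own-row assignment reports the correct variance on every tabular problem. Balanced alternatives can only lose variance and range coverage, and symmetric alternatives cannot be repaired by recalibrating their outputs. Whole-row reassignment, despite the collapse it causes, is the best case on the uniform problem among symmetric balanced rules with no positive retention.

## A Limit Laws, Inequalities, and Proofs

We use three standard inequalities. Here $g$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function.

- **Harris's inequality** (Esary et al., 1967). If events are all increasing in $g$, or all decreasing, the probability of their intersection is at least the product of their probabilities.
- **Gaussian isoperimetry** (Borell, 1975). If $\psi$ is $1$-Lipschitz and $m$ is a median of $\psi(g)$, then $\Pr(\psi(g)\le m+t)\ge\Phi(t)$ for $t\ge0$.
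- **Gaussian Poincaré inequality** (Bogachev, 1998). For Lipschitz $\psi$, $\operatorname{Var}\psi(g)\le\mathbb E\|\nabla\psi(g)\|_2^2$, with equality only for affine $\psi$. If $\psi$ is orthogonal to all affine functions, then $2\mathbb E\psi^2\le\mathbb E\|\nabla\psi\|_2^2$. Both follow from the Hermite expansion.

### A.1 The large-sample law

*Proof of Proposition 3.1.* Let $a_{bi}(x)$ be member $b$'s bootstrap weights on the transitions with $x_i=x$, normalized to sum to one. They are defined for all $b,x$ with probability tending to one. Put $E_t=\sqrt n(Q_t-Q^\pi\mathbf 1)$. Location and scale equivariance give the exact identity

$$E_{t+1}^b(x)=\varepsilon_n^b(x)+\gamma\sum_ia_{bi}(x)\,\varphi_b\big((\pi E_t)(s_i');\omega_t,\zeta_{t,i}\big),\tag{4}$$

where $\varepsilon_n^b(x)=\sqrt n\sum_ia_{bi}(x)\delta_i$.

For bounded i.i.d. vectors, the centered and $\sqrt n$-scaled bootstrap mean converges conditionally to the same Gaussian law as the sample mean (Bickel & Freedman, 1981). Apply this to $(\delta_i\mathbf 1\{x_i=x\})_x$, whose coordinates are centered and uncorrelated. Conditional independence of the resamples gives, jointly over $x$,

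$$\varepsilon_n(x)\Rightarrow Z(x)\mathbf 1+\xi(x),$$

with independent $Z(x)\sim N(0,v(x))$ that are also independent of $\xi$. Moreover, $\sum_ia_{bi}(x)\mathbf 1\{s_i'=s\}\to P(s\mid x)$ and $\sum_ia_{bi}(x)^2\to0$ in probability.

By (1),

$$\|E_t\|_\infty\le\frac{\|\varepsilon_n\|_\infty}{1-\gamma}+\gamma^t\sqrt n\|Q^\pi\|_\infty.$$

For fixed $k$, the last $k+1$ iterates are therefore bounded in probability. Given the data, resamples, past seeds, and $\omega_t$, the sum in (4) has variance at most $\|E_t\|_\infty^2\sum_ia_{bi}(x)^2$. Each of the last $k$ updates thus agrees, up to $o_p(1)$, with (2) driven by $\varepsilon_n$.

Number the shared seeds backward and extend them to an infinite i.i.d. sequence. Contraction gives

$$\big\|\sqrt n(\widehat J-J\mathbf 1)-F(\varepsilon_n)\big\|_\infty\le o_p(1)+\frac{2\gamma^k\|\varepsilon_n\|_\infty}{1-\gamma}.$$

Since $k$ is arbitrary, the left side is $o_p(1)$.

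For fixed seeds, $F$ is nondecreasing in $\xi$, as a limit of monotone iterations. Adding $u(x)\mathbf 1$ to each $\xi(x)$ adds to every member the action-value function of $\pi$ for reward $u$. Hence

$$F(\xi+u\mathbf 1)=F(\xi)+\langle d,u\rangle\mathbf 1.\tag{5}$$

In particular, $F$ is Lipschitz. The seeds are independent of $\varepsilon_n$, so $F(\varepsilon_n)\Rightarrow\langle d,Z\rangle\mathbf 1+F(\xi)$. Take $W=\langle d,Z\rangle$. □

Because $W$ has a density and is independent of $F$, coverage probabilities of all interval methods converge to their values under this limit.

### A.2 Domination and rigidity

**Lemma A.1 (Permutations are extreme).** (i) *If a mixture of averaging maps is a permutation, almost every component equals that permutation.* (ii) *If a composition $\psi\circ\varphi$ of averaging maps is a permutation, so are both factors.*

*Proof.* (i) Suppose output $b$ of the mixture is $y_c$. Raising other inputs cannot lower output $b$ of any component, and leaves its average unchanged. Use rational pairs of inputs and continuity to conclude that, for almost every component, output $b$ depends only on $y_c$. Evaluating at $y_c\mathbf 1$ shows that it equals $y_c$.

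(ii) Both maps are nonexpansive in the sup norm, so $\varphi$ is an isometry. It maps the compact cube $[-1,1]^M$ into itself, and hence onto itself. By homogeneity it is onto $\mathbb R^M$. A surjective isometry fixing zero is linear, by the Mazur–Ulam theorem. Thus $\varphi$ is a stochastic matrix with a monotone inverse. It is therefore a permutation, and so is $\psi$. □

By (i), a rule is own-row exactly when $f$ is almost surely the identity.

*Proof of Theorem 3.2.* Condition on the seeds, rescale so that $\sigma=1$, and write $\xi(x)=\sqrt{v(x)}\,g(x)$. Monotonicity and (5) imply that, almost everywhere,

$$\frac{\partial F_b}{\partial g_c(x)}=d(x)\sqrt{v(x)}\,p_{bc}(x),$$

where each row $p_b(x)$ is a probability vector that may depend on $g$. Hence each $F_b$ is $1$-Lipschitz in $g$.

If the maps $f_j$ are odd, so is $F$. If they commute with permutations, the $F_b$ are identically distributed. In either case the outputs have a common mean and a common median $m$.

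*Variance.* For $b\ne c$, the Poincaré inequality gives

$$\mathbb E(F_b-F_c)^2\le\sum_xd(x)^2v(x)\,\mathbb E\|p_b(x)-p_c(x)\|_2^2\le2.$$

Since $\|CF\|_2^2=M^{-1}\sum_{b<c}(F_b-F_c)^2$, we obtain $\rho\le1$.

Suppose equality holds. The second inequality forces $p_b(x)$ and $p_c(x)$ to be distinct standard basis vectors whenever $d(x)^2v(x)>0$. The first forces their difference to be constant. Thus each such $p(x)$ is a constant permutation matrix. Since $F(0)=0$, $F$ has the stated form.

*Coverage.* Put $G_b(z)=\Pr(F_b\le z)$ and $\Psi(q)=\prod_bq_b+\prod_b(1-q_b)$. For all but countably many $z$, Harris's inequality gives

$$\Pr\big(z\notin[\min F,\max F]\big)\ge\Psi\big(G_1(z),\dots,G_M(z)\big).$$

The function $\Psi$ is invariant under $q\mapsto\mathbf 1-q$. On $(1/2,1]^M$ it is strictly increasing in each coordinate, because $\partial_b\Psi=\prod_{c\ne b}q_c-\prod_{c\ne b}(1-q_c)>0$.

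Isoperimetry gives $G_b(z)\ge\Phi(z-m)$ for $z>m$, and $1-G_b(z)\ge\Phi(m-z)$ for continuity points $z<m$. The miss probability at $z$ is therefore at least $\psi(|z-m|)$, where $\psi(t)=\Phi(t)^M+\Phi(-t)^M$ is strictly increasing for $t\ge0$. Integrating over the independent variable $-W$ gives a conditional miss probability of at least

$$\mathbb E\,\psi(|W+m|)\ge\mathbb E\,\psi(|W|)=\frac2{M+1}.$$

The inequality holds because $|W+m|$ stochastically dominates $|W|$, strictly if $m\ne0$. The equality holds because $\Phi(W)$ is uniform. Averaging over the seeds proves the bound.

If equality holds, then for almost all seeds $m=0$ and every $G_b=\Phi$. Consequently

$$1=\operatorname{Var}F_b\le\sum_xd(x)^2v(x)\,\mathbb E\|p_b(x)\|_2^2\le1,$$

so $F_b$ is linear and every relevant $p_b(x)$ is a standard basis vector. If two rows of some $p(x)$ coincided, the corresponding Gaussian outputs would be positively correlated. Their joint lower-tail probability would then exceed $\Phi(z)^2$, making the Harris bound strict. Hence each relevant $p(x)$ is a permutation. Conversely, the stated form makes the outputs i.i.d. $N(0,1)$ and gives both equalities.

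*Rigidity.* Assume equality and let $x$ be as in the theorem. By continuity, the formula for $F$ remains valid when $\xi(x)=z$ is arbitrary and all other noise is zero.

Let $\Gamma(y)$ be the expected discounted number of visits to $x$ from a pair $y$. If $\Gamma(y)=0$, then $U_j(y)=0$. Otherwise $z\mapsto U_j(y)/\Gamma(y)$ is an averaging map, which we call $\varphi_{j,y}$. Define $\varphi_{j,s}$ similarly from $(\pi U_j)(s)$.

Each $\varphi_{j,s}$ is a mixture of the maps $\varphi_{j,(s,a)}$. By (2), $\varphi_{j,y}$ is a mixture of the maps $f_{j+1}\circ\varphi_{j+1,s}$, together with the identity if $y=x$. Finally, $\Pi_x$ is a mixture of the maps $\varphi_{0,s}$. Every step of a possible trajectory to $x$ has positive weight in these mixtures.

Apply Lemma A.1 successively along a trajectory that reaches $x$ at time $k$. It shows that $f_1,\dots,f_k$ are permutations and that $\Pi_x=f_1\cdots f_k$. A trajectory that reaches $x$ at time $k+1$ gives $\Pi_x=f_1\cdots f_{k+1}$. Thus $f_{k+1}$ is almost surely the identity, and the rule is own-row. □

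### A.3 Recalibration and uniqueness

Let $g\sim N(0,I_M)$ and define

$$h_j(y)=\mathbb E_gf_j(g+y),\qquad L_j=\nabla h_j(0)=\mathbb E_g\nabla f_j(g),\qquad L=\mathbb EL_j.$$

Each $h_j$ is smooth and each $L_j$ is a stochastic matrix. The partial derivatives of $f_j$ are nonnegative and the Gaussian density is positive, so $L_{bc}>0$ exactly when $b$ reads $c$. A rule is therefore connected exactly when $L$ has one recurrent class.

**Lemma A.2 (Averaging over path lengths).** *For a connected rule, let*

$$G_N=\frac1N\sum_{k=1}^NL_1\cdots L_{k-1}f_k(g).$$

*Then $\mathbb E\|CG_N\|_2^2=O(1/N)$.*

*Proof.* Let $p$ be the stationary distribution of $L$ and put $y=\mathbb E[f_1(g)\mid g]$. Because $L$ has one recurrent class, the Poisson equation $(I-L)z=y-\langle p,y\rangle\mathbf 1$ has a solution $z$ that is linear in $y$.

Start a label process at $b_0=b$ and draw $b_k$ from row $b_{k-1}$ of $L_k$. Then

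$$f_k(g)_{b_{k-1}}-\langle p,y\rangle=m_k+z_{b_{k-1}}-z_{b_k},$$

where

$$m_k=f_k(g)_{b_{k-1}}-y_{b_{k-1}}+z_{b_k}-(Lz)_{b_{k-1}}.$$

Given $g$, the $m_k$ are martingale differences bounded by a constant times $\|g\|_\infty$. The average of the left side over $k\le N$ thus has second moment $O(1/N)$. Its conditional expectation given $g$ and all the seeds is $(G_N)_b-\langle p,y\rangle$. Jensen's inequality completes the proof. □

*Proof of Theorem 3.3(a). Construction.* Use one action, a state $o$, a single source state forming layer $0$, and layers $1,\dots,N$ with $S$ states each. A state in layer $k\ge1$ moves uniformly to layer $k-1$. The source and $o$ move to termination.

Give $o$ initial mass $1/2$. Spread mass $c\gamma^{-k}/N$ uniformly over layer $k\ge1$, with $c$ chosen so that these masses sum to $1/2$. The source then has occupancy $c$.

Take $\mu$ uniform and rewards that are symmetric signs with state-dependent amplitudes. Then $Q^\pi=0$, and the amplitudes can be chosen so that

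$$v(o)=4,\qquad v=\Lambda^{2k}\ \text{on layer }k\ge1,\qquad v(\text{source})=\theta^2/c^2.$$

Problem $0$ has $\theta=0$ and problem $1$ has $\theta=2R$. For fixed $N$ and $\Lambda$, we have $\sigma_0^2=1+O(1/S)$ and $\sigma_1^2=\sigma_0^2+4R^2$. Hence $\sigma_1\ge R\sigma_0$ for large $S$.

*Linearization.* Couple the problems through the same seeds and the same standard Gaussian vectors, $g$ at the source and $g_s$ elsewhere. Let $B^\theta_{j,k}$ be the average of $f_j(U_j(s))$ over layer $k$. Then

$$B^\theta_{j,0}=\frac\theta cf_j(g),\qquad B^\theta_{j,k}=\frac1S\sum_{s\in\text{layer }k}f_j\big(\Lambda^kg_s+\gamma B^\theta_{j+1,k-1}\big),$$

and

$$F^\theta-F^0=\frac cN\sum_{k=1}^N\gamma^{1-k}\big(B^\theta_{1,k-1}-B^0_{1,k-1}\big).$$

Condition on $g$ and the seeds, and let $S\to\infty$. The law of large numbers, (1), and induction on $k$ give almost sure limits satisfying

$$\bar B^\theta_{j,k}=\Lambda^kh_j\big(\gamma\Lambda^{-k}\bar B^\theta_{j+1,k-1}\big).$$

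Now let $\Lambda\to\infty$. Since $\|h_j(y)\|_\infty\le\mathbb E\|g\|_\infty+\|y\|_\infty$, induction gives $\bar B^\theta_{j,k}=O(\Lambda^k)$. All arguments of $h_j$ therefore tend to zero. Integrating $\nabla h_j$ along the segment between the arguments for the two problems gives

$$\bar B^\theta_{j,k}-\bar B^0_{j,k}=\gamma\big(L_j+o(1)\big)\big(\bar B^\theta_{j+1,k-1}-\bar B^0_{j+1,k-1}\big).$$

Thus $F^\theta-F^0\to\theta G_N$ almost surely, as $S\to\infty$ and then $\Lambda\to\infty$.

*Indistinguishability.* The vector $g_o$ enters both outputs only as an additive term with coefficient one. Given all other variables, $CF^\theta$ and $CF^0$ are Gaussian with covariance $C$. Consequently

$$d_{\rm TV}\big(\mathrm{Law}(CF^\theta),\mathrm{Law}(CF^0)\big)\le\mathbb E\min\big\{1,\|C(F^\theta-F^0)\|_2\big\}.$$

By Lemma A.2 and dominated convergence, choosing $N$, then $\Lambda$, then $S$ large makes this at most $\epsilon$.

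*Intervals.* Independence of $W$ shows that, for any $K>0$, coverage on problem $1$ is at most

$$\Pr{}_1\big(w(CF)>K\sigma_0\big)+\frac{K\sigma_0}{\sigma_1}\le\Pr{}_0\big(w(CF)>K\sigma_0\big)+\epsilon+\frac KR.$$

Let $\epsilon\to0$ and $R\to\infty$. This gives

$$\inf_{\text{problems}}\text{coverage}\le\lim_{K\to\infty}\ \sup_{\text{problems}}\Pr\big(w(CF)>K\sigma\big),\tag{6}$$

so no method is informative.

For balanced rules, $w(CF)$ is at most a constant times $\|CF\|_2$, and Theorem 3.2 makes the right side of (6) zero. A shared-target rule has the same $CF$ as the shared mean, which is balanced, so the same conclusion holds. □

*Proof of Theorem 3.3(b).* In a symmetric rule, if one member reads another, then every member reads every other. If no member reads another, $f$ is the identity. Thus every symmetric rule other than own-row is connected, and a balanced disconnected rule must be odd.

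Choose $b$ and $c$ in disjoint isolated groups, with $b$ in the group $\mathcal I$. Then $F_b$ depends only on the noise of members in $\mathcal I$, and $F_c$ does not depend on that noise. Let $\bar\xi(x)$ be the average noise in $\mathcal I$. By (5), $F_b$ equals $\langle d,\bar\xi\rangle$ plus a function of the seeds and the deviations from $\bar\xi$ within $\mathcal I$.

Hence $F_b-F_c$ has an independent Gaussian summand with variance at least $\sigma^2/M$. It follows that $\Pr(\operatorname{range}F\le t\sigma)\le t\sqrt M$.

Oddness and the Poincaré inequality give $\mathbb E(W+\bar F)^2\le2\sigma^2$, where $\bar F$ is the mean output. The miss probability is therefore at most $t\sqrt M+2/(\kappa t)^2$. Choose $t$ small and then $\kappa$ large. Theorem 3.2 gives tightness of the relative width. □

*Proof of Corollary 3.4.* The second statement follows from Theorem 3.3 and the first paragraph of the preceding proof.

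For the first, take a path $s_1\to s_0\to$ termination, with $v(s_0)=1$, $v(s_1)=0$, and $\nu(s_0)=p$. Then $F=pg+(1-p)\gamma f(g)$ and $\sigma=p+(1-p)\gamma$. If $\rho=1$ for every $p$, then

$$\mathbb E\|C(ag+bf(g))\|_2^2=(a+b)^2(M-1)$$

for all $a,b\ge0$. Both sides are polynomials, so the identity also holds at $a=-b$. By continuity, almost surely $f(y)=y+q(y)\mathbf 1$ for all $y$, for some scalar function $q$.

Since $M\ge2$, monotonicity makes $q$ nondecreasing in every coordinate. It is also invariant under common shifts, so it is constant and equal to $q(0)=0$. □

### A.4 The exact variance on the uniform problem

*Proof of Theorem 3.5. Reduction to one Gaussian vector.* Here $\xi(s)=\sqrt S\,g_s$ and $\sigma=1/(1-\gamma)$. With $B_j=S^{-1}\sum_sf_j(U_j(s))$, recursion (2) gives

$$CF=S^{-1/2}\sum_sCg_s+\gamma CB_1,\qquad CB_j=\eta_j+\Delta_j(\gamma CB_{j+1}),$$

where

$$\eta_j=S^{-1/2}\sum_sCf_j(g_s),\qquad\Delta_j(y)=\frac1S\sum_sC\big[f_j(\sqrt Sg_s+y)-f_j(\sqrt Sg_s)\big].$$

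Balance gives $\mathbb E_gCf_j(g)=0$. Hence $\eta_j$ is bounded in $L^4$, uniformly in $S$. By (1), $\Delta_j$ is nonexpansive in the norm $\max y-\min y$ on $\mathbf 1^\perp$, and $\Delta_j(0)=0$. Summing a geometric series shows that $CB_j$ is also uniformly bounded in $L^4$.

Put $A_j=CL_j$. For fixed $y$, the summands of $\Delta_j(y)$ are bounded and conditionally i.i.d., with mean $\sqrt S\,C[h_j(y/\sqrt S)-h_j(0)]\to A_jy$. Thus $\Delta_j(y)\to A_jy$ in probability. The Lipschitz bound makes this uniform on compact sets. The $L^4$ bound then gives

$$\Delta_j(\gamma CB_{j+1})-\gamma A_jCB_{j+1}\to0\quad\text{in }L^2,$$

and the law of this error does not depend on $j$. Each $A_j$ is nonexpansive in the same norm, so unrolling yields

$$CF=S^{-1/2}\sum_sD(g_s)+o_{L^2}(1),\qquad D(g)=Cg+\sum_{k\ge1}\gamma^kA_1\cdots A_{k-1}Cf_k(g).$$

Given the seeds, the vectors $D(g_s)$ are i.i.d. and centered. Write $\langle y,z\rangle_*=\langle y,z\rangle/(M-1)$. Then $\rho_\infty=(1-\gamma)^2\,\mathbb E\|D(g)\|_*^2$.

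*Exact moments.* Symmetry implies that, on $\mathbf 1^\perp$, both $\mathbb EA_j$ and $\mathbb EA_j^\top A_j$ are multiples of the identity. Gaussian integration by parts identifies the first multiple as $\lambda$. Call the second $\beta$.

Decompose $Cf_j(g)=A_jg+e_j(g)$. Given the seed, each coordinate of $e_j$ is orthogonal to all affine functions of $g$. Define

$$\bar e(g)=\mathbb E[e_1(g)\mid g],\qquad a=\mathbb E\|e_1(g)\|_*^2,\qquad\chi=\mathbb E\langle e_1(g),A_1\bar e(g)\rangle_*.$$

Then $D=D_1+\gamma D_2$, where the two parts are orthogonal in $L^2$ and satisfy

$$D_1=Cg+\gamma A_1D_1',\qquad D_2=e_1(g)+\gamma A_1D_2'.$$

A prime denotes the same expression with the seeds shifted by one and $g$ unchanged. We have $\mathbb E[D_1'\mid g]=Cg/(1-\gamma\lambda)$ and $\mathbb E[D_2'\mid g]=\bar e(g)/(1-\gamma\lambda)$. Squaring both recursions gives

$$(1-\gamma^2\beta)\,\mathbb E\|D_1\|_*^2=\frac{1+\gamma\lambda}{1-\gamma\lambda},\qquad(1-\gamma^2\beta)\,\mathbb E\|D_2\|_*^2=a+\frac{2\gamma\chi}{1-\gamma\lambda}.$$

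Every stochastic matrix $P$ satisfies $\|CP\|_F^2=M^{-1}\sum_{b<c}\|P_b-P_c\|_2^2\le M-1$. Apply this to $\nabla f_1(g)$, and apply the second Poincaré inequality to $e_1$. This gives $\beta+2a\le1$. In particular $1-\gamma^2\beta>0$, and

$$\rho_\infty=\frac{(1-\gamma)^2}{1-\gamma^2\beta}\left[\frac{1+\gamma\lambda+2\gamma^3\chi}{1-\gamma\lambda}+\gamma^2a\right].\tag{7}$$

*The extremal rule.* Cauchy–Schwarz and Jensen give $|\chi|\le a\sqrt\beta\le a$. The bracket in (7) is therefore at most

$$\frac{1+\gamma\lambda_+}{1-\gamma\lambda_+}\,\big[1+\gamma^2a(1+2\gamma)\big].$$

Since $(1-\gamma^2)(1+2\gamma)\le1+2\gamma-\gamma^2\le2$,

$$(1-\gamma^2)\big[1+\gamma^2a(1+2\gamma)\big]\le1-\gamma^2+2\gamma^2a\le1-\gamma^2\beta.$$

Substituting into (7) proves (3). The stated mixture of own-row and whole-row assignment has retention $\lambda$, with $\beta=1$ and $a=\chi=0$, so it attains equality. □
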